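# A double exponential law for slow robust ship hulls based on Michell's wave resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the expectation of Michell's wave resistance can be when the cruising speed is random. The hull has a given volume, its support has a given area but is not confined to a box, and its viscous resistance is less than that of every submerged hull. The speed stays in a compact subset of $(0,+\infty)$ and has a positive continuous density just below its top value. When all speeds are scaled down, so that the top Froude number $Fr$ tends to $0$, the least expected wave resistance is $\exp(-\exp((\kappa+o(1))/Fr^2))$. The constant $\kappa\in(0.46,1.13)$ does not depend on the distribution. It is determined by a torsion problem with a modified area constraint. The same law governs the critical drag coefficient below which minimizing sequences for the expected total resistance sink to infinite depth. For a known and sufficiently small speed, both quantities vanish.

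**Keywords:** Michell's wave resistance, robust shape optimization, uncertainty principle, functions of exponential type, Saint-Venant inequality.

**Mathematics Subject Classification:** 49Q10, 76B20, 42A38, 30D15.

## 1. Introduction

A ship can avoid making waves by diving, but it then loses the benefit of the water surface, along which there is no friction. This paper is about the waves that a ship must make if it keeps this benefit and does not know its speed in advance.

We use the model of Dambrine, Pierre and Rousseaux [4], in which the total resistance is the sum of Michell's wave resistance [8] and of a Dirichlet energy weighted by a drag coefficient $C_F$. Dambrine and Pierre [2, 3] optimized the support of the hull for a given area, inside a bounding box. In [3] they observed that the computed hull sinks at intermediate Froude numbers, and they related this to the nonexistence of a minimizer. Zerrouq and Pierre [12] then treated the speed as a random variable and proved that the expected resistance has a minimizer in a box.

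The closest results on the vanishing of the wave resistance are due to Krein (see [4, Section 3.4]). A nonnegative hull of finite length always makes waves, whereas an endless "caravan" without high longitudinal frequencies makes none. A caravan has infinite area, so neither result tells how small the wave resistance of a hull of given area can be. To our knowledge, this question has not been raised for a random speed.

We call a hull *floating* if its viscous resistance is less than that of every submerged hull with the same volume and area. Let $\omega$ be the infimum of the expected wave resistance over floating hulls, and let $Fr$ be the area Froude number of the top speed. Assume that the speed stays in a compact subset of $(0,+\infty)$ and has a positive continuous density just below its top value. Our main result, Theorem 6.1, implies that
$$\log\log\frac1\omega\sim\frac{\kappa}{Fr^{2}}$$
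when all speeds are multiplied by a factor which tends to $0$. Here $\kappa$ is a universal constant. The same asymptotics holds for the value of $C_F$ below which the robust hull sinks.

The mechanism is the following. A hull with very small expected wave resistance is close to one of Krein's caravans. A caravan can be exponentially small in $Fr^{-2}$ outside a set of finite area, provided that a margin is left at the bow and at the stern. What remains outside can be cut into exponentially many thin filaments, and the waves caused by this operation are exponentially small in the square of their number.

The problems are stated in Section 2. In Section 3 we show that, at every Froude number, the hull sinks for small $C_F$ if the distribution has infinite support. Sections 4 and 5 contain the lower bound and the matching construction. In Section 6 we prove the main theorem and compare it with the case of a known speed. We do not study whether a minimizer exists when the hull does not sink.

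## 2. The optimal design problems

### 2.1. The expected resistance in dimensionless form

Let $\Pi=\{(x,z)\in\mathbb R^2: z>0\}$, where $z$ is the depth. For $u\in H^1(\Pi)$ we set $D_u=\{u\ne0\}$ and $J_0(u)=\int_\Pi|\nabla u|^2$. At the Kelvin wave number $\alpha=g/V^2$, where $V$ is the speed, the normalized wave resistance [12, (3.5)] is
$$J_{wave}(u,\alpha)=\frac8\pi\int_\alpha^\infty\Big|\mathcal Lu\Big(k,\frac{k^2}\alpha\Big)\Big|^2\frac{k^4\,dk}{\sqrt{k^2-\alpha^2}},\qquad \mathcal Lu(k,s)=\int_\Pi u\,e^{-ikx-sz}\,dxdz.$$
Let $\nu$ be a random wave number whose distribution has compact support in $(0,+\infty)$, with smallest point $\nu_{min}$. For a half volume $\mathcal V$ and an area $a$, the expected total resistance of [12] is
$$\mathbb E\big[\tilde h(\nu)\big(2a+J_0(u)+C_F^{-1}J_{wave}(u,\nu)\big)\big],$$
where $\tilde h(\alpha)$ is proportional to $1/\alpha$.

Let $\mu$ be the distribution of $\nu/\nu_{min}$ under the probability $\tilde h(\nu)\,d\mathbb P/\mathbb E[\tilde h(\nu)]$. It is supported in some interval $[1,B]$, and it is unchanged when all speeds are multiplied by the same factor. We set
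$$\Lambda=\nu_{min}\sqrt a=Fr^{-2},\qquad W_\Lambda(u)=\int J_{wave}(u,\Lambda\beta)\,d\mu(\beta).$$
Writing the hull as $(\mathcal V/a)\,u(\cdot/\sqrt a)$, we see that problem (5.1) of [12] without its box amounts to
$$\mathcal I_\Lambda(C_F)=\inf_{u\in\mathcal C}\Big(J_0(u)+\frac{W_\Lambda(u)}{C_F}\Big),\qquad \mathcal C=\Big\{u\in H^1(\Pi):\ |D_u|\le1,\ \int_\Pi u=1\Big\}.\tag{2.1}$$
The measure $\mu$ is fixed throughout. The main theorem requires the assumption

**(H)** *On some interval $(1,\beta_0)$, $\mu$ has a positive continuous density.*

Both distributions used in [12] satisfy (H).

For a function $c(z)$, we denote its Laplace transform by $\mathcal Lc(s)$. The *spectrum* of a function $b(x)$ is the support of $\hat b$. Let $\alpha\ge1$, and assume that $|\mathcal Lc(s)|\le\varepsilon/s$ whenever $s=k^2/\alpha$ with $k\ge\alpha$ in the spectrum of $b$. Splitting the integral at $k=2\alpha$ gives
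$$J_{wave}\big(b(x)c(z),\alpha\big)\le C\alpha^2\varepsilon^2\big(\|b\|_{L^1}^2+\|b\|_{L^2}^2\big).\tag{2.2}$$
One may always take $\varepsilon=\|c\|_\infty$. We also note that $W_\Lambda^{1/2}$ is a seminorm.

### 2.2. Floating hulls and the critical drag coefficient

If $|D_u|<\infty$, even reflection and the Sobolev and Saint-Venant inequalities [10] give
$$\|u\|_{L^r}\le C_r|D_u|^{1/r}J_0(u)^{1/2}\quad(1\le r<\infty),\qquad \|u\|_{L^1}^2\le\frac{|D_u|^2}{4\pi}J_0(u).\tag{2.3}$$
If the trace of $u$ on $\{z=0\}$ vanishes, then
$$\|u\|_{L^1}^2\le\frac{|D_u|^2}{8\pi}J_0(u).\tag{2.4}$$
The constant $4\pi$ is attained by a paraboloid on a half disc centered on the surface, and $8\pi$ by a paraboloid on a submerged disc. Thus $u\in\mathcal C$ is floating if and only if $J_0(u)<8\pi$. For $M\in(4\pi,8\pi]$ we define
$$\omega_\Lambda(M)=\inf_{u\in\mathcal C,\ J_0(u)<M}W_\Lambda(u),\qquad C^\star_\Lambda=\inf_{u\in\mathcal C,\ J_0(u)<8\pi}\frac{W_\Lambda(u)}{8\pi-J_0(u)}.$$
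The wave resistance of the disc tends to $0$ as its depth tends to infinity. Hence $\mathcal I_\Lambda(C_F)\le8\pi$, with strict inequality if and only if $C_F>C_\Lambda^\star$.

### 2.3. The limit problem

For $0\le p<q$, let
$$\Gamma(p,q)=\int_p^q\sqrt{\frac{x^2-p^2}{q^2-x^2}}\,dx=\int_0^{\pi/2}\frac{(q^2-p^2)\sin^2\theta\,d\theta}{\sqrt{p^2\cos^2\theta+q^2\sin^2\theta}}.$$
This function is homogeneous of degree one and decreasing in $p$, hence increasing in $q$. Since $\frac{x-p}{x+q-2p}\le\frac{x+p}{x+q}\le1$, we have $q-p\le\Gamma(p,q)\le\frac\pi2(q-p)$. For $\gamma>0$, the equation $\Gamma(p,q)=\gamma$ therefore has a unique solution $q=q_\gamma(p)$. It is continuous and increasing in $p$ and in $\gamma$, and
$$p+2\gamma/\pi\le q_\gamma(p)\le p+\gamma.\tag{2.5}$$
Let $2p_u(z)$ be the measure of the section $\{x:u(x,z)\ne0\}$. The *enlarged area* of $u$ is
$$A_\gamma(u)=\int_{\{p_u>0\}}2q_\gamma(p_u(z))\,dz.$$
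For $r\ge1$, homogeneity and monotonicity give
$$A_\gamma(u(\cdot/r))\le r^2A_\gamma(u),\qquad A_{r\gamma}(u(r\,\cdot))\le A_\gamma(u).\tag{2.6}$$
Finally, we set
$$\gamma_M=\sup\Big\{\gamma>0:\ \exists u\in H^1(\Pi),\ A_\gamma(u)\le1,\ \int_\Pi u=1,\ J_0(u)\le M\Big\},\qquad\kappa=2\gamma_{8\pi}.$$

**Lemma 2.1.** *We have $0<\gamma_M<\infty$ for $M\in(4\pi,8\pi]$, and $0.46<\kappa<1.13$.*

*Proof.* Positivity follows from (2.5), applied to a half disc of area slightly less than $1$. For $u=(1-x^2/P^2-z^2/T^2)_+$ with $P=0.84$ and $T=0.56$, we find
$$\frac{J_0(u)}{(\int u)^2}=\frac{8(P/T+T/P)}{\pi P^2T^2}<8\pi,\qquad A_\gamma(u)\le\frac{\pi PT}2+2T\gamma.$$
This gives $\gamma_{8\pi}\ge0.233$.

Conversely, let $u$ and $\gamma$ be admissible for $M=8\pi$, and put $A=|D_u|$, $T=|\{p_u>0\}|$. By (2.3), $A\ge2^{-1/2}$. On a vertical line which meets $D_u$ in a set of measure $t\le T$, we have $(\int u\,dz)^2\le\frac{t^3}3\int u_z^2\,dz$. The Cauchy–Schwarz inequality in $x$ yields $1\le8\pi T^2A/3$. By (2.5), $A+4\gamma T/\pi\le1$. Hence $2\gamma\le\frac\pi2(1-A)\sqrt{8\pi A/3}<1.13$. □

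## 3. Sinking for a fixed Froude number

We first show that a floating hull has a definite part near the surface. The proof is a De Giorgi iteration, related to the boundedness arguments for optimal shapes in [1].

**Lemma 3.1.** *There is $c_0>0$ such that $\|u\|_{L^2(\{z<2\})}\ge c_0$ for all $u\in\mathcal C$ with $J_0(u)<8\pi$.*

*Proof.* Assume that this norm tends to $0$ along a sequence $(u_n)$ of floating hulls. Applying (2.4) to $\min(1,(z-1)_+)u_n$, we find that $|D_{u_n}\cap\{z<1\}|\to0$.

Let $w$ maximize $F(w)=2\int w-J_0(w)$ among the functions of $H^1(\Pi)$ which vanish a.e. outside $D_{u_n}$. Then $F(w)\ge1/J_0(u_n)>1/(8\pi)$, and $J_0(w)\le1/(4\pi)$ by (2.3). Put
$$\sigma(r)=|D_{u_n}\cap\{z<r\}|,\qquad e(r)=\int_{z<r}w^2,\qquad y=\sigma+e^{2/3}.$$
Since $e(1)\le\sigma(1)^{1/2}\|w\|_{L^4}^2$, we have $y(1)\to0$ as $n\to\infty$.

For $1/2\le r<s\le1$, let $\eta(z)$ be equal to $1$ for $z\le r$, equal to $0$ for $z\ge s$, and affine in between. The Euler–Lagrange equation and (2.4) give
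$$F(w)-J_0(\eta w)=F((1-\eta)w)\le\frac{(1-\sigma(r))^2}{8\pi},$$
so that $\sigma(r)\le8\pi J_0(\eta w)$. By (2.3) we also have $e(r)\le C\sigma(s)J_0(\eta w)$ and
$$J_0(\eta w)=\int\eta^2w+\int|\nabla\eta|^2w^2\le C\sigma(s)J_0(\eta w)^{1/2}+\frac{e(s)}{(s-r)^2}.$$
When $y(1)\le1$, these estimates imply $y(r)\le C(s-r)^{-2}y(s)^{3/2}$. The numbers $y_i=y(1/2+2^{-i-1})$ thus satisfy $y_{i+1}\le C4^iy_i^{3/2}$, and they tend to $0$ if $y_0$ is small. For $n$ large, $w$ therefore vanishes on $\{z<1/2\}$. Then $F(w)\le1/(8\pi)$ by (2.4), a contradiction. □

We say that a sequence of hulls *sinks* if it tends to $0$ in $L^2(\{z<Z\})$ for every $Z>0$.

**Lemma 3.2.** *Assume that $\mu$ has infinite support, and fix $\Lambda>0$. If $(u_n)\subset\mathcal C$ is bounded in $H^1(\Pi)$ and $W_\Lambda(u_n)\to0$, then $(u_n)$ sinks.*

*Proof.* Assume that $\|u_n\|_{L^2(\{z<Z\})}\ge c>0$ along a subsequence. As in [7], we tile the strip by squares $S_i$ and sum the Gagliardo–Nirenberg inequalities:
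$$c^4\le\|u_n\|^4_{L^4(\{z<Z\})}\le C\|u_n\|_{H^1}^2\sup_i\|u_n\|_{L^2(S_i)}^2.$$
After horizontal translations and extraction, $u_n\to u\neq0$ a.e. and in $L^2_{loc}(\overline\Pi)$, with $u\in H^1(\Pi)$ and $|D_u|\le1$.

Let $\varphi(k,\beta)$ be smooth with compact support in $\{k>B\Lambda\}$. The integral $\iint\varphi\,\mathcal Lu_n(k,k^2/(\Lambda\beta))\,dk\,d\mu$ tends to $0$. It equals $\int_\Pi u_n\Phi$, where $\Phi$ is continuous on $\overline\Pi$ and vanishes at infinity. Since $(u_n)$ is bounded in $L^1$, we may pass to the limit. Thus $\mathcal Lu(k,k^2/(\Lambda\beta))=0$ for all $|k|>B\Lambda$ and $\beta\in\operatorname{supp}\mu$.

For such $k$, the zeros of the holomorphic function $\mathcal Lu(k,\cdot)$ accumulate in $\{\operatorname{Re}s>0\}$, so this function vanishes. Almost every $u(\cdot,z)$ then has a bounded spectrum and is analytic. As it vanishes outside a set of finite measure, it is zero. This contradicts $u\ne0$. □

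**Theorem 3.3.** *If $\mu$ has infinite support, then $\omega_\Lambda(8\pi)>0$ and $C^\star_\Lambda>0$ for every $\Lambda>0$. For $C_F<C_\Lambda^\star$, problem (2.1) has no solution and all its minimizing sequences sink. For $C_F>C^\star_\Lambda$, none of them sinks.*

*Proof.* Lemmas 3.1 and 3.2 give $\omega_\Lambda(8\pi)>0$, and $C_\Lambda^\star\ge\omega_\Lambda(8\pi)/(4\pi)$ by (2.3). If $C_F<C^\star_\Lambda$, then
$$J_0(u)+\frac{W_\Lambda(u)}{C_F}\ge8\pi+\Big(\frac1{C_F}-\frac1{C_\Lambda^\star}\Big)W_\Lambda(u)\qquad\text{for all }u\in\mathcal C.$$
Hence $W_\Lambda\to0$ along every minimizing sequence, and Lemma 3.2 applies. In particular, a minimizing sequence cannot be constant. If $C_F>C^\star_\Lambda$, minimizing sequences are eventually floating, and Lemma 3.1 applies. □

**Remark 3.1.** For $C_F<C_\Lambda^\star$, the optimal hulls of [12, Theorem 5.1] form a minimizing sequence when the boxes increase to $\Pi$. They therefore sink.

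## 4. Lower bound on the expected wave resistance

### 4.1. The margin of a function with bounded spectrum

Let $0<p<q$. For $\zeta=x+iy$ with $y>0$, we use the principal square root to define
$$\mathfrak m(\zeta)=\sqrt{\frac{\zeta^2-p^2}{\zeta^2-q^2}},\qquad H(\zeta)=\operatorname{Im}\int_0^\zeta\mathfrak m.$$
The function $H$ is harmonic, even in $x$ and continuous up to the real axis, with $H_x=\operatorname{Im}\mathfrak m$ and $H_y=\operatorname{Re}\mathfrak m$. On the real axis:

- $H=0$ for $|x|\le p$;
- $H$ is strictly decreasing in $|x|$, and $H_y=0$, for $p<|x|<q$;
- $H=-\Gamma(p,q)$ for $|x|\ge q$.

Since $\mathfrak m=1+O(\zeta^{-2})$ at infinity, $H-y$ is bounded. It is thus the Poisson integral of its boundary values.

The next lemma is an uncertainty principle with an exact exponent. Nazarov's theorem [9] gives estimates of this kind with an unspecified constant. The limiting case $p=0$ is akin to the sharp Remez inequality of Tikhonov and Yuditskii [11], and closing the gaps of a set is a classical device in that subject.

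**Lemma 4.1.** *Let $0<p<q$, $\gamma>\Gamma(p,q)$ and $C_0,\delta>0$. The following holds for $\Lambda$ large enough. If $f$ is real, has its spectrum in $[-\Lambda,\Lambda]$, and satisfies*
$$\|f\|_{L^2(\mathbb R)}\le C_0,\qquad\|f\|_{L^2(\mathbb R\setminus S)}\le e^{-\gamma\Lambda}$$
*for a set $S$ with $|S|\le2q$, then $|\{|f|>\delta\}|\le2p$.*

*Proof.* Choose $0<p'<p$ and $q'>q$ with $\gamma':=\Gamma(p',q')<\gamma$. Let $H$ be associated with $(p',q')$, and set $w_*=H+\gamma'\ge0$ on $\mathbb R$. With $F=C_0\sqrt\Lambda$, we have $|f(x+iy)|\le Fe^{\Lambda|y|}$. The function
$$w=\big(\gamma'+\Lambda^{-1}\log(|f|/F)\big)_+$$
is continuous on $\mathbb R$, has compact support, and is at most $\gamma'$. By Chebyshev's inequality, $|\{w>0\}|\le2q+o(1)$. For $\Lambda$ large, $\{w>0\}$ is thus contained in a bounded open set $O$ of measure $2q'$.

Let $\phi(x)=-q'+|O\cap(-\infty,x)|$. This map is $1$-Lipschitz and carries the Lebesgue measure of $O$ onto that of $(-q',q')$. We claim that
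$$w\le v:=1_O\,(w_*\circ\phi).$$
If not, then for some $\theta\in(0,1)$ the continuous function $\theta w-w_*\circ\phi$ has a positive maximum, at a point $x_0$. We have $w(x_0)>0$, $x_0\in O$ and $p'<|\phi(x_0)|<q'$. Moreover, $x_0$ also maximizes $\theta w-v$.

Let $P_y$ be the Poisson kernel. The function $\gamma'+\Lambda^{-1}\log(|f|/F)-y$ is subharmonic and bounded above in $\{y>0\}$, so it is at most $P_y*w$. As $f$ is real and $f(x_0)\ne0$, this yields
$$(P_y*w)(x_0)\ge w(x_0)-y+O(y^2).$$
Since $P_y$ decreases with the distance and $\phi$ is a contraction,
$$(P_y*v)(x_0)\le(P_y*w_*)(\phi(x_0))=H(\phi(x_0)+iy)+\gamma'-y=v(x_0)-y+o(y).$$
For small $y>0$, the average $(P_y*(\theta w-v))(x_0)$ therefore exceeds the maximum of $\theta w-v$. This is absurd, and the claim is proved.

It follows that $\{|f|>\delta\}\subset\{v>\gamma'-\Lambda^{-1}\log(F/\delta)\}$. The measure of the latter set does not depend on $f$ and tends to $2p'<2p$. □

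### 4.2. Hulls with a small wave resistance

**Lemma 4.2.** *Assume that $\mu$ dominates a positive multiple of the Lebesgue measure on $[\beta_1,\beta_2]$, where $1\le\beta_1<\beta_2$. Let $\mathsf P$ be the projection in $x$ onto the frequencies $|k|\le\beta_2\Lambda$, and let $z_0>0$. There are $C,c>0$ such that, for all $\Lambda,K\ge1$ and all $u\in\mathcal C$ with $J_0(u)\le8\pi$,*
$$\int_{z>z_0}e^{-2z}|u-\mathsf Pu|^2\le C\big(K^{-2}+K^2\,W_\Lambda(u)^{c/K^2}\big).$$

*Proof.* For $|k|>\beta_2\Lambda$, put $s_0=k^2/\Lambda\ge1$ and $G(\zeta)=\frac12\mathcal Lu(k,s_0\zeta)$. By (2.3), $|G|\le1$ in $\{\operatorname{Re}\zeta>0\}$. Hence $G$ is uniformly Lipschitz on $I=[1/\beta_2,1/\beta_1]$, and $\varepsilon(k)=\max_I|G|$ satisfies $\varepsilon(k)^3\le C\int_I|G|^2$. Therefore
$$\int_{|k|>\beta_2\Lambda}\varepsilon(k)^3\,dk\le CW_\Lambda(u).$$
Let
$$\varphi(\zeta)=c_1\int_I\log\Big|\frac{\zeta+t}{\zeta-t}\Big|\,dt,$$
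with $c_1>0$ so small that $\varphi\le1$. This function is continuous, harmonic outside $I$ in the right half-plane, and zero on the imaginary axis. The maximum principle gives $|G|\le\varepsilon(k)^{\varphi}$, as in the two-constants theorem. The integrand is at least $2t\operatorname{Re}\zeta/|\zeta+t|^2$, so $\varphi(\zeta)\ge c\operatorname{Re}\zeta/(1+|\zeta|^2)$.

We take $\zeta=(1+i\tau)/s_0$ with $|k|,|\tau|\le K$. Since $1\le s_0\le K^2$, we have $\varphi(\zeta)\ge c/(3K^2)$. Hölder's inequality gives, for a smaller $c$,
$$\int_{\beta_2\Lambda<|k|\le K}\int_{|\tau|\le K}|\mathcal Lu(k,1+i\tau)|^2\,d\tau dk\le CK^2W_\Lambda(u)^{c/K^2}.\tag{4.1}$$

Now $\mathcal Lu(k,1+i\tau)$ is the Fourier transform of $U=e^{-z}u1_{z>0}$. Let $\rho_K=K^2\rho(K\cdot)$, where $\rho$ is a Schwartz function on $\mathbb R^2$ with integral $1$ and spectrum in $[-1,1]^2$. Up to a constant, (4.1) bounds $\|(1-\mathsf P)(U*\rho_K)\|^2_{L^2}$. Write $U=\bar U-\bar U1_{z<0}$, where $\bar U\in H^1(\mathbb R^2)$ is the even extension of $e^{-z}u$. Then
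$$\|U-U*\rho_K\|_{L^2(\{z>z_0\})}\le\frac CK\|\nabla\bar U\|_{L^2}+\|\bar U\|_{L^2}\int_{|z|>z_0}|\rho_K|\le\frac CK.$$
The result follows because $1-\mathsf P$ is a contraction on each horizontal line. □

**Proposition 4.3.** *Assume (H), and let $M\in(4\pi,8\pi]$ and $\gamma>0$. If $\Lambda_n\to\infty$ and $u_n\in\mathcal C$ satisfy*
$$J_0(u_n)<M,\qquad W_{\Lambda_n}(u_n)\le\exp(-e^{2\gamma\Lambda_n}),$$
*then $\gamma\le\gamma_M$.*

*Proof.* We may assume that $\Lambda_n\ge n$. Fix $1<\beta_1<\beta_2<\beta_0$ and $0<\gamma_2<\gamma_1<\gamma$, and put $\gamma_3=\gamma_2/\beta_2$. With $K=e^{\gamma_1\Lambda_n}$, the right-hand side in Lemma 4.2 is $O(e^{-2\gamma_1\Lambda_n})$. We multiply by $e^{2\gamma_2\Lambda_n}$ and sum over $n$. Since $z_0$ is arbitrary, for a.e. $z>0$ we obtain
$$\|(u_n-\mathsf Pu_n)(\cdot,z)\|_{L^2}\le e^{-\gamma_3\beta_2\Lambda_n}\quad\text{for $n$ large}.\tag{4.2}$$

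Let $u_n^*$ be the Steiner symmetrization of $|u_n|$ in the variable $x$. It satisfies $J_0(u_n^*)\le J_0(u_n)$ [5]. The trace inequality gives $\|u_n(\cdot,z)\|_{L^2}\le C_0$, whence $u_n^*\le C_0|x|^{-1/2}$. As the supports have area at most $1$, a subsequence of $(u_n^*)$ converges to some $v$ a.e., weakly in $H^1(\Pi)$, and strongly in $L^1\cap L^2$ of each strip $\{z<Z\}$. We have $J_0(v)\le M$, and $v\ne0$ by Lemma 3.1.

We claim that, for a.e. $z$ such that $p_v(z)>0$,
$$\liminf_np_{u_n}(z)\ge q_{\gamma_3}(p_v(z)).\tag{4.3}$$
Otherwise, there are $0<p<p_v(z)$ and $p<q<q_{\gamma_3}(p)$ such that $p_{u_n}(z)\le q$ for infinitely many $n$. By (4.2), Lemma 4.1 applies to $\mathsf Pu_n(\cdot,z)$, with $\beta_2\Lambda_n$ in place of $\Lambda$. For every $\delta>0$ it gives $|\{|u_n(\cdot,z)|>2\delta\}|\le2p+o(1)$ along these $n$. Fatou's lemma then yields $p_v(z)\le p$, a contradiction.

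By (4.3) and Fatou's lemma, $b:=A_{\gamma_3}(v)$ belongs to $(0,1]$, and
$$\lim_{Z\to\infty}\limsup_n|D_{u_n}\cap\{z>Z\}|\le1-b.$$
Inequality (2.4), applied to $\min(1,(z-Z)_+)u_n^*$, gives
$$1-\int_{z<Z+1}u_n^*\le|D_{u_n}\cap\{z>Z\}|\,\big(1+\|u_n^*\|_{L^2(\{Z<z<Z+1\})}\big).$$
Letting $n$ and then $Z$ tend to infinity, we find $\int v\ge b$. By (2.6), the function $v(\sqrt b\,\cdot)$ has enlarged area at most $1$, integral at least $1$ and Dirichlet energy at most $M$. Hence $\gamma_3\le\gamma_M$. We conclude by letting $\gamma_2\to\gamma$ and $\beta_2\to1$. □

## 5. Hulls with a nearly minimal wave resistance

### 5.1. Concentrated caravans

We first show that the margin of Lemma 4.1 is attained. The zeros of an entire function are placed by rounding a counting function, a standard method in the theory of multipliers [6]. We write $\operatorname{sinc}x=\sin x/x$.

**Lemma 5.1.** *Let $x_0\ne0$, $0<\gamma_0<\gamma_1$, $q=q_{\gamma_1}(|x_0|)$ and $A>0$. There are $X>q$ and, for $\Lambda$ large, probability densities $f_\Lambda$ with spectrum in $[2-\Lambda,\Lambda-2]$ which converge weakly to $\delta_{x_0}$ and satisfy*
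$$f_\Lambda\le e^{-\gamma_0\Lambda}\ \text{ for }|x|\ge q,\qquad f_\Lambda\le e^{-A\Lambda}\ \text{ for }|x|\ge X.$$

*Proof.* Let $\mathfrak m$ and $H$ be associated with $(|x_0|,q)$, and put $\varrho(t)=\pi^{-1}\operatorname{Re}\mathfrak m(t+i0)\ge0$. Then
$$H(\zeta)=\int_0^\infty\log|1-\zeta^2/t^2|\,\varrho(t)\,dt.$$
Indeed, $\mathfrak m-1$ belongs to the Hardy space of exponent $3/2$, so the $y$-derivative of each side is the Poisson integral of $\pi\varrho$. The difference is harmonic, independent of $y$ and even in $x$. It is thus constant, and it tends to $0$ as $\zeta=iy\to0$.

For $\lambda\ge1$, let $n(t)=\lambda\int_0^t\varrho$ and let $t_j$ be the least solution of $n(t_j)=j$. Define $E(\zeta)=\prod_{j\ge1}(1-\zeta^2/t_j^2)$. An integration by parts gives
$$\log|E(\zeta)|-\lambda H(\zeta)=\int_0^\infty(n-\lfloor n\rfloor)\operatorname{Re}\Big(\frac1{t-\zeta}+\frac1{t+\zeta}-\frac2t\Big)dt.$$
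We have $0\le n-\lfloor n\rfloor\le\min(1,C\lambda t)$, and the last bracket is $O(|\zeta|^2/t^3)$ for $t\ge2|\zeta|$. The integral is therefore $O(\log(2+\lambda|\zeta|))$ for $\operatorname{Im}\zeta\ge1/\lambda$. Since $|E(\zeta)|\le E(i|\zeta|)$, the function $E$ has exponential type at most $\lambda$. Thus $F(x)=E(x+i/\lambda)E(x-i/\lambda)$ has type at most $2\lambda$, is positive on $\mathbb R$, and satisfies, uniformly in $x$,
$$\log F(x)=2\lambda H(x)+o(\lambda)+O(\log(2+|x|)).$$

Choose $\varepsilon>0$ with $(1-2\varepsilon)\gamma_1>\gamma_0$. Set $l=\lfloor\varepsilon\Lambda\rfloor$ and $2\lambda=\Lambda-2-2l$, and let $f_\Lambda$ be $F(x)\operatorname{sinc}^{2l}(x-x_0)$ divided by its integral. The Paley–Wiener theorem gives the claim on the spectrum. Since $H(x_0)=0$, the normalizing integral is at least $e^{-o(\Lambda)}$. Consequently,
$$f_\Lambda(x)\le e^{2\lambda H(x)+o(\Lambda)}\,|\operatorname{sinc}(x-x_0)|^{l}.$$
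The remaining assertions follow, because $H\le0$ on $\mathbb R$ and $H=-\gamma_1$ for $|x|\ge q$. □

### 5.2. Cutting the caravan into filaments

Assumption (H) is not needed in the next result.

**Proposition 5.2.** *Let $M\in(4\pi,8\pi]$ and $0<\gamma<\gamma_M$. There is $M'<M$ such that, for $\Lambda$ large, some nonnegative Lipschitz hull $u_\Lambda\in\mathcal C$ with bounded support satisfies*
$$J_0(u_\Lambda)\le M',\qquad W_\Lambda(u_\Lambda)\le\exp(-e^{2\gamma\Lambda}).$$

*Proof.* **Step 1: reduction to products.** Fix $\gamma<\gamma'<\gamma_0<\gamma_1<\gamma_M$. The definition of $\gamma_M$, a slight dilation and Steiner symmetrization provide $u_0\ge0$ with sections $(-p(z),p(z))$ such that $A_{\gamma_1}(u_0)<1$ and $J_0(u_0)<M(\int u_0)^2$. The set $\{p>0\}$ has finite measure by (2.5), so for small $\delta\in(0,1)$,
$$\int_{\{p>0\}}2\big(q_{\gamma_1}(p+\delta)+2\delta\big)\,dz<1.$$
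Let $\rho\ge0$ be a mollifier supported in $[-\delta,\delta]$. Divide $\mathbb R$ into equal intervals $I_j$ of length less than $\delta$, with midpoints $x_j\neq0$, and put $\psi_j(z)=\int_{I_j}u_0(x,z)\,dx$. Finite sums
$$u_1=\sum_j\rho(x-x_j)\psi_j(z)$$
approximate $u_0$ in $H^1\cap L^1$ when first $\delta$, and then the mesh, are chosen small. Each $\psi_j$ is continuous, and we replace it by a close nonnegative function of $C_c^\infty([0,\infty))$ supported in $\{\psi_j>0\}$. For a.e. $z$ in that set, $p(z)>0$ and $|x_j|\le p(z)+\delta$. With $q_j=q_{\gamma_1}(|x_j|)$, we obtain
$$J_0(u_1)<M\Big(\int u_1\Big)^2,\qquad\Big|\bigcup_j\,[-q_j-2\delta,q_j+2\delta]\times\operatorname{supp}\psi_j\Big|<1.\tag{5.1}$$
We now treat one term of the sum and omit the index on $\psi_j$ and $q_j$. We set
$$N=\lceil e^{2\gamma\Lambda}\rceil,\qquad m=e^{\gamma'\Lambda},\qquad K=e^{(\gamma'-\gamma)\Lambda/2},$$
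so that $m^2/(K^2N)\to\infty$. A quantity is called *negligible* if it is $O(N^{-r})$ for every $r$.

**Step 2: the filaments.** Let $g=\rho*f_\Lambda$, where $f_\Lambda$ and $X$ are given by Lemma 5.1 with $x_0=x_j$ and $A=31\gamma$. Every derivative of $g$ is bounded uniformly in $\Lambda$, and $g\to\rho(\cdot-x_j)$ in $W^{1,\infty}$. Let $\chi_0+\chi_1+\chi_2=1$ be a smooth partition of unity on $\mathbb R$, with supports in
$$\{|x|\le q+2\delta\},\qquad\{q+\delta\le|x|\le X+2\},\qquad\{|x|\ge X+1\}.$$
Fix a small $\varepsilon>0$. Write $\psi=\psi^a+\psi^b$ with smooth nonnegative terms, $\operatorname{supp}\psi^a\subset[0,\varepsilon]$ and $\psi^b\in C_c^\infty((0,\infty))$. Let $\varpi\ge0$ be smooth, even and $2\pi$-periodic, with mean $1$, equal to $1$ near $0$, and with a support of measure at most $\varepsilon$ per period. Define
$$b=\chi_1g,\qquad c(z)=\psi^b(z)\big(\varpi(m\sqrt z)-1\big),\qquad v=\chi_0g\psi+b\,(\psi+c).$$
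Since $\psi+c=\psi^a+\psi^b\varpi(m\sqrt z)$, we have $v\ge0$. The term $b(\psi+c)$ has a support of area at most $C\varepsilon$, with $C$ independent of $\varepsilon$ and $\Lambda$. Its $W^{1,\infty}$ norm is $O(me^{-\gamma_0\Lambda})$, which tends to $0$. Hence $v\to\rho(x-x_j)\psi(z)$ in $W^{1,\infty}$.

**Step 3: a neighbouring function with very small waves.** The function $\Psi(y)=|y|\psi^b(y^2)$ is even and belongs to $C^\infty_c(\mathbb R)$. Smooth even frequency cut-offs of $b$ and $\Psi$ give $b^\flat$ with spectrum in $[-K,K]$ and $\Psi^\flat$ with spectrum in $[-m/2,m/2]$, such that $b-b^\flat$ and $\Psi-\Psi^\flat$ are negligible in $W^{1,\infty}$. Put
$$c^\flat(z)=z^{-1/2}\,\Psi^\flat(\sqrt z)\big(\varpi(m\sqrt z)-1\big).$$
The last factor vanishes when $m^2z$ is small, so $c-c^\flat$ is negligible in $W^{1,\infty}$ as well. Moreover,
$$\mathcal Lc^\flat(s)=\int_{\mathbb R}e^{-sy^2}\,\Psi^\flat(y)\big(\varpi(my)-1\big)\,dy.$$
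The function multiplying the Gaussian is bounded in $L^2$ and has no spectrum in $(-m/2,m/2)$. By Plancherel's formula, for $\Lambda$ large,
$$|\mathcal Lc^\flat(s)|\le Ce^{-m^2/(32s)}\le e^{-N}/s\qquad\text{for }1\le s\le(K+2)^2.\tag{5.2}$$

Let $w(x)=\operatorname{sinc}^{2N}(x/N)$. Its spectrum lies in $[-2,2]$, it is bounded in $W^{1,\infty}$, and it tends to $1$ in $C^1_{loc}$. Its $L^1$ and $L^2$ norms are $O(N)$ on $\mathbb R$ and $O(e^{-N})$ on $\{|x|\ge2N\}$. We set
$$v^\flat=w\,\big(g\psi+N^{-15}+b^\flat c^\flat\big).$$
The first two terms make no waves, because $wg$ and $w$ have their spectra in $[-\Lambda,\Lambda]$. By (2.2) and (5.2),
$$W_\Lambda(v^\flat)\le C\Lambda^2N^2e^{-2N}.\tag{5.3}$$
We have $v^\flat=wv+wR$, where
$$R=N^{-15}+\chi_2g\psi+(b^\flat-b)c^\flat+b(c^\flat-c).$$
The last three terms are $o(N^{-15})$ in $W^{1,\infty}$. For $\Lambda$ large, $R$ is thus nonnegative. It is a sum of four products $b_i(x)c_i(z)$ with $\|b_i\|_{W^{1,\infty}}\|c_i\|_{W^{1,\infty}}\le CN^{-15}$.

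**Step 4: the remainder.** Let $\Omega(z)$ be the function given by Lemma A.1 for $c_1,\dots,c_4$, and let $\chi(x)=\min(1,(3-|x|/N)_+)$. We define
$$u=wv+\chi\,\Omega\,wR\ge0.$$
The second term has bounded support. The area of this support and the $W^{1,\infty}$ norm of this term are both $O(1/N)$. Furthermore,
$$v^\flat-u=(1-\chi)wR+\chi w(1-\Omega)R.$$
We apply (2.2), using the decay of $w$ for the first term and Lemma A.1 for the second. Both satisfy the bound (5.3), and so does $u$.

Finally, we add the functions $u$ obtained for the different indices $j$. If $\varepsilon$ is small and $\Lambda$ is large, the support of the sum has area less than $1$, by (5.1). The sum tends to $u_1$ in $W^{1,\infty}$, hence in $H^1\cap L^1$, and it satisfies the bound (5.3). Dividing it by its integral gives $u_\Lambda$. □

## 6. The robust hull at low Froude numbers

### 6.1. Theoretical results

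**Theorem 6.1.** *Assume (H). For every $M\in(4\pi,8\pi]$,*
$$\lim_{\Lambda\to\infty}\frac1\Lambda\log\log\frac1{\omega_\Lambda(M)}=2\gamma_M,\qquad\text{and}\qquad\lim_{\Lambda\to\infty}\frac1\Lambda\log\log\frac1{C^\star_\Lambda}=\kappa.$$
*The limits are the same if $\mathcal C$ is restricted to nonnegative Lipschitz hulls with bounded support.*

*Proof.* In the first formula, Proposition 5.2 shows that the lower limit is at least $2\gamma_M$, and Proposition 4.3 shows that the upper limit is at most $2\gamma_M$. For the second, we take $M=8\pi$ in Proposition 5.2 and use
$$\frac{\omega_\Lambda(8\pi)}{4\pi}\le C_\Lambda^\star\le\frac{W_\Lambda(u_\Lambda)}{8\pi-M'}.$$
The hulls $u_\Lambda$ belong to the restricted class, which gives the last assertion. □

On this scale of drag coefficients, the wave resistance disappears from the limit energy and reappears in the area constraint.

**Corollary 6.2.** *Assume (H), and let $\gamma>0$. If $\Lambda\to\infty$ and $\Lambda^{-1}\log\log(1/C_F)\to2\gamma$, then*
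$$\mathcal I_\Lambda(C_F)\to\min(8\pi,\bar M),\qquad\text{where }\ \bar M=\inf\Big\{J_0(u):\ A_\gamma(u)\le1,\ \int_\Pi u=1\Big\}.$$

*Proof.* For $r>1$, the map $u\mapsto r^2u(r\,\cdot)$ preserves the integral and multiplies $J_0$ by $r^4$. The second inequality in (2.6) then shows, for $M\in(4\pi,8\pi]$, that $\gamma_M>\gamma$ if $M>\bar M$ and that $\gamma_M<\gamma$ if $M<\bar M$.

In the first case, $\omega_\Lambda(M)/C_F\to0$ by Theorem 6.1, so $\limsup\mathcal I_\Lambda(C_F)\le M$. In the second, $\omega_\Lambda(M)/C_F\to\infty$, so $\liminf\mathcal I_\Lambda(C_F)\ge M$. Since $4\pi\le\mathcal I_\Lambda(C_F)\le8\pi$, the result follows. □

### 6.2. Comparison with a known speed

The quantities in Theorem 6.1 are due entirely to the uncertainty on the speed. To see this, we use the classical wave-free operator $\partial_z+\alpha^{-1}\partial_x^2$ recalled in [4, Section 3.4].

**Proposition 6.3.** *Let $M>4\pi$. For every sufficiently large $\alpha$, there is a nonnegative $u\in\mathcal C$, with unbounded support, such that $J_0(u)<M$ and $J_{wave}(u,\alpha)=0$.*

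*Proof.* Choose $u_0\in C_c^\infty(\overline\Pi)$ with $u_0\ge0$, $|D_{u_0}|<1$ and $J_0(u_0)<M(\int u_0)^2$. Let $\vartheta\ge0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$d(x)=\frac{\delta}{1+x^2},\qquad u_1=u_0+d^2\vartheta(z/d).$$
For small $\delta$, $u_1$ satisfies the same strict inequalities as $u_0$. It has bounded depth, and $|\partial_x^ru_1|\le C_r(1+|x|)^{-4-r}$ for all $r$. Define the real function $Y$ by
$$\hat Y(k)=\big(1-\vartheta(2|k|/\alpha)\big)\,\mathcal Lu_1(k,k^2/\alpha).$$
Since $\mathcal Lu_1=(ik)^{-r}\mathcal L(\partial_x^ru_1)$ for every $r$, $Y$ tends to $0$ in the Schwartz space as $\alpha\to\infty$.

Let $v=(\partial_z+\alpha^{-1}\partial_x^2)\big(Y\vartheta(2z/d)\big)$. Integration by parts gives $\mathcal Lv(k,k^2/\alpha)=-\hat Y(k)$, so $J_{wave}(u_1+v,\alpha)=0$. The function $v$ is supported in $\{z\le d\}$, where $u_1\ge d^2$, and $|v|+|\nabla v|=o(1)\,d^2$ uniformly. For $\alpha$ large, $u_1+v$ divided by its integral has the required properties. □

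Now let $\Lambda$ be large, let $\mu$ have infinite support, and let $C_F<C^\star_\Lambda$. By Proposition 6.3 and Lemma 3.1, at no individual speed of the range does a minimizing sequence sink. By Theorem 3.3, every minimizing sequence of the robust problem does, however narrow the range is.

**Remark 6.1.** The hulls of Proposition 5.2 have uniformly bounded slopes, but their filaments are not realistic designs. Theorem 6.1 is an asymptotic statement about Michell's model. It gives no numerical value of $C^\star_\Lambda$ at the Froude numbers simulated in [12].

## Appendix A. Concentrating a function on a small set

**Lemma A.1.** *Let $c_1,\dots,c_4\in L^\infty(0,\infty)$, and let $N$ be an integer larger than an absolute constant. There is a function $\Omega\ge0$, supported in $[0,3N]$, such that*
$$|\{\Omega\ne0\}|\le CN^{-2},\qquad\|\Omega\|_{W^{1,\infty}}\le CN^{14},\qquad|\mathcal L((1-\Omega)c_i)(s)|\le\frac{e^{-N}}s\|c_i\|_\infty$$
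*for all $s\ge1$ and $1\le i\le4$, where $C$ is an absolute constant.*

*Proof.* Let $\theta_0+\theta_1+\theta_2=1$ be the piecewise affine partition of unity on $[0,\infty)$ with supports $[0,2N^{-2}]$, $[N^{-2},3N]$ and $[2N,\infty)$. Let $\varsigma$ be a $1$-periodic hat function with mean $1$, whose support has length $N^{-7}$ per period. With $d=36N^4$, consider the continuous curve
$$t\in[0,1]\longmapsto\Big(\int_0^\infty\big(1-\varsigma(z-t)\big)\theta_1c_i\,z^l\,dz\Big)_{1\le i\le4,\ 0\le l<d}\in\mathbb R^{4d}.$$
Its mean is zero. By Carathéodory's theorem, there is a convex combination $\Omega_1$ of $4d+1$ translates of $\varsigma$ such that each $(1-\Omega_1)\theta_1c_i$ is orthogonal to the polynomials of degree less than $d$. The function $\Omega=\theta_0+\theta_1\Omega_1$ satisfies the first two estimates.

For the third, we may assume that $\|c_i\|_\infty=1$. We write $(1-\Omega)c_i=\theta_2c_i+(1-\Omega_1)\theta_1c_i$. The Laplace transform of the first term is bounded by $e^{-2N}/s$. If $s\ge2N^3$, that of the second is bounded by $CN^7e^{-2N}/s$. If $s\le2N^3$, then $sz\le6N^4$ on the support of $\theta_1$, where $e^{-sz}$ differs from its Taylor polynomial of degree $d-1$ by at most $(6N^4)^d/d!\le2^{-d}$. The transform of the second term is then bounded by $CN^82^{-d}$. In each case, the sum is less than $e^{-N}/s$ for $N$ large. □
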